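\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\pre}{{\rm pre}}
\newcommand{\post}{{\rm post}}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\CADD}{\mathsf{CADD}}
\newcommand{\D}{\mathsf D}
\newcommand{\KL}{\mathsf{KL}}

\title{Online Community Change Detection with Private Edge Histories: Optimal Delay for Censored Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider quickest detection of a change of community labels in a stream of censored block models under central differential privacy. Seif, Xie, Goldsmith and Poor obtained the non-private delay $(1+o(1))\log\gamma/I_0$ when one entry of one graph is protected, the budget $\epsilon$ is large, and each graph permits exact recovery. We protect the \emph{entire history} of a node pair, remove both conditions, and find the optimal delay with its exact constant for every $\epsilon>0$. Suppose the change affects $K$ pairs and the average run length $\gamma$ satisfies $\log\gamma=o(K)$. With $\delta=n^{-2}$, the non-private delay is attained at every budget. With $\delta=0$, the optimal delay is explicit and equals the optimal delay for protecting a single entry. For $\delta=0$ we also show that $\log\gamma=o(K)$ is necessary, and that the delay turns from polynomial to exponential at $\log\gamma=\epsilon K/2$.
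\end{abstract}

\section{Introduction}

Many networks are observed repeatedly on a fixed set of nodes, and an operator wants to learn quickly when their community structure changes. The censored block model (CBM) is a basic model for such data. Each pair among $n$ nodes is revealed with probability $p$. A revealed pair reports whether its endpoints share a community, and the report is wrong with probability $\zeta<1/2$. For $p=a\log n/n$, the threshold for recovering all labels from one graph is $a(\sqrt{1-\zeta}-\sqrt\zeta)^2=1$ \cite{hwx}.

Seif, Xie, Goldsmith and Poor \cite{seif} studied change detection in this model under differential privacy (DP). Let $L=\log\frac{1-\zeta}{\zeta}$, and let $I_0$ be the KL divergence between a post-change and a pre-change graph. Their main delay guarantee in the central model \cite[Theorem IV.6]{seif} is $(1+o(1))\log\gamma/I_0$ at average run length $\gamma$, for $I_0=o(\log\gamma)$. It requires $\epsilon>8L$ and exact recovery from each graph, which they achieve with a stability mechanism and $\delta=n^{-2}$.

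That guarantee protects one entry of one graph. The same relationship, however, is sampled about $p\gamma$ times before a false alarm, and group privacy gives no useful protection for so many samples. We therefore ask for privacy with respect to all observations of a pair at once.

Suppose $k$ nodes change community, so that $K=k(n-k)$ pairs are affected, and define
\begin{equation}\label{eq:J}
g(\theta)=(1-\zeta)\theta-\log(1-\zeta+\zeta e^\theta),\qquad J(\epsilon)=Kp\,g(\min\{\epsilon,2L\}).
\end{equation}
In the asymptotic regime of \cite{seif}, and under the stronger privacy requirement, we prove the following.
\begin{itemize}
\item If $\log\gamma=o(K)$, then for every $\epsilon>0$ the optimal delay is asymptotic to $\log\gamma/I_0$ for $\delta=n^{-2}$, and to $\log\gamma/J(\epsilon)$ for $\delta=0$. No recovery condition is needed (Theorem~\ref{thm:main}).
\item For $\epsilon>4L$, a polynomial-time rule with $\delta=0$ attains this delay (Theorem~\ref{thm:poly}).
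\item For $\delta=0$ the condition $\log\gamma=o(K)$ cannot be relaxed, and fast detection becomes impossible beyond $\log\gamma=\epsilon K/2$ (Theorems~\ref{thm:lower} and~\ref{thm:cutoff}).
\end{itemize}
Since $K\ge n-1$, the condition holds for every change whenever $\gamma=e^{o(n)}$.

\paragraph{Related Works}
Private change detection was studied in \cite{cummings,canonne}. Apart from \cite{seif}, the closest results are the private CUSUM rule of Xie and Zhang \cite{xz} and its multi-stream extension \cite{zxz}. Both protect a single observation. With one stream per node pair, \cite{zxz} gives the delay bound $(1+o(1))\log\gamma/(\min\{1,\epsilon/4L\}I_0)$ for fixed $n$, using a threshold larger than the number of streams. The optimal delay for small $\epsilon$ is left open in \cite{xz}.

Our edge weights are clipped log-likelihood ratios, as in \cite{canonne}. Their exact normalization is due to Jacobsen et al.\ \cite{evalues}, who identified $\inf_{Q'}\{\KL(Q'\|P)+\epsilon\,\mathsf{TV}(Q',Q)\}$ as the optimal rate for private testing of two simple hypotheses. The quantity $J(\epsilon)/K$ is this rate for one entry of the CBM. Our first lower bound combines the coupling used in those papers with Lai's argument \cite{lai}. Our main contribution is to attain the rate when the new labels are unknown and one individual contributes to every graph.

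Protection of all updates of an edge has been studied for continual release of graph statistics \cite{fho}. Our random threshold is a form of the sparse vector technique \cite{svt}. That technique costs about twice the sensitivity of the queries (see \cite{cohen} for the factor $2+\kappa$), and less for monotone queries \cite{lyu}. Our queries are not monotone, and removing the factor two is the main technical step. The method is related in spirit to deleting overused records \cite{kms} and to smooth upper bounds \cite{nrs}. The proof of Lemma~\ref{lem:moment} is inspired by mean-field bounds for partition functions \cite{eldan,augeri}.

\paragraph{Notation}
Logarithms are natural, $x_+=\max\{x,0\}$, and $b=\log\gamma$. Matrices and label vectors are bold. A subscript $e=\{i,j\}$ denotes an unordered pair of nodes. We assume $n\ge3$ and $\gamma\ge2$.

\section{Problem Setup}

\subsection{Data Model}

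We observe independent symmetric matrices $\mathbf A_1,\mathbf A_2,\dots$ with independent entries above the diagonal. Under labels $\bm\sigma\in\{\pm1\}^n$, the entry at $\{i,j\}$ equals $\sigma_i\sigma_j$, $-\sigma_i\sigma_j$ or $0$ with probabilities $p(1-\zeta)$, $p\zeta$ and $1-p$. The labels are $\bm\sigma^\pre$ before an unknown time $\nu$ and $\bm\sigma^\post$ from then on. As in \cite{seif}, $p$, $\zeta$ and $\bm\sigma^\pre$ are known, and $\bm\sigma^\post$ is not.

Let $S$ be the set of nodes that change label. Up to a global flip, $1\le k=|S|\le n/2$. Let $\cC$ be the set of $K$ pairs with exactly one endpoint in $S$. We work with
\[
X_{t,e}=\sigma_i^\pre\sigma_j^\pre A_{t,ij}.
\]
A nonzero $X_{t,e}$ equals $-1$ with probability $1-\zeta$ if $t\ge\nu$ and $e\in\cC$, and with probability $\zeta$ otherwise. Hence $I_0=Kp(1-2\zeta)L$. The function $g$ is concave and strictly increasing on $[0,2L]$, with $g(0)=0$ and $g(2L)=(1-2\zeta)L$. Thus $J(\epsilon)\le I_0$, with equality exactly when $\epsilon\ge2L$.

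A \emph{rule} is a stopping time $T$ that may use an independent random seed. Write $\bP_\nu$ for the law with change-point $\nu$, and $\bP_\infty$ for the law with no change. The average run length is $\bE_\infty T$. The delays of Lorden \cite{lorden} and Pollak \cite{pollak} are
\begin{align*}
\WADD(T)&=\sup_\nu\operatorname*{ess\,sup}\bE_\nu[(T-\nu+1)_+\mid \mathbf A_1,\dots,\mathbf A_{\nu-1}],\\
\CADD(T)&=\sup_{\nu:\,\bP_\infty(T\ge\nu)>0}\bE_\nu[T-\nu+1\mid T\ge\nu].
\end{align*}
We use $\D(T)=\max\{\WADD(T),\CADD(T)\}$, so our upper bounds apply in particular to the criterion $\WADD$ of \cite{seif}. For non-randomized rules $\D=\WADD$. For randomized rules the second term is needed in lower bounds, since stopping at time $1$ with probability near one makes $\WADD$ trivially small.

In asymptotic statements, $\zeta$ and $\epsilon$ are fixed, $n\to\infty$, and $p,k,\gamma$ may depend on $n$ subject to
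\begin{equation}\label{eq:R}
p\ge n^{-2},\qquad I_0+k\log n=o(\log\gamma).
\end{equation}
For $p=a\log n/n$ with any constant $a>0$, this is exactly the assumption $I_0=o(\log\gamma)$ of \cite{seif}.

\subsection{Differential Privacy for Graph Streams}

\begin{definition}[$(\epsilon,\delta)$-history DP]
Two streams $x,x'$ are neighbors if they differ only in the sequence $(x_{t,e})_{t\ge1}$ of one pair $e$. A rule $T$ is $(\epsilon,\delta)$-history DP if
\[
\bP(T\in\mathcal O\mid x)\le e^\epsilon\,\bP(T\in\mathcal O\mid x')+\delta
\]
for all neighbors $x,x'$ and all sets $\mathcal O$. We omit $\delta$ when it is zero.
\end{definition}

If the inequality is required only for streams that differ in a single entry $(t,e)$, we call $T$ \emph{entry DP}. This weaker notion is the central edge DP of \cite{seif}. Only the alarm time is released.

Let $\D^*(\epsilon,\delta)$ be the infimum of $\D(T)$ over $(\epsilon,\delta)$-history DP rules with $\bE_\infty T\ge\gamma$. The competing rules may know $\bm\sigma^\post$. The rules we construct know neither $\bm\sigma^\post$ nor $k$.

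\section{Proposed Method: Masked Semidefinite Scan}

We first build a statistic that tests for a change without estimating the new labels. We then give two ways of turning it into a private rule. Table~\ref{tab} compares them with earlier work.

\begin{table}[h]
\centering
\caption{Conditions for delay $\log\gamma/I_0$ to first order. History DP also requires $\log\gamma=o(K)$.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
 & \cite[Theorem IV.6]{seif} & Rule $T_1$ & Rule $T_2$\\ \hline
Protected unit & one entry & whole history & whole history\\
Exact recovery needed & yes & no & no\\
Budget with $\delta=n^{-2}$ & $\epsilon>8L$ & $\epsilon>4L$ & every $\epsilon>0$\\
Budget with $\delta=0$ & -- & $\epsilon>4L$ & $\epsilon\ge2L$ (necessary)\\
Time at step $t$ & $n^{O(\log n)}$ & ${\rm poly}(n,\log\gamma)$ & $t^{O(1)}{\rm poly}(n,\log\gamma)$\\ \hline
\end{tabular}
\end{table}

\subsection{Detection Statistic}

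Fix $\theta\in(0,2L]$, put $\beta=\log(1-\zeta+\zeta e^\theta)\in(0,\theta)$, and define
\[
w(-1)=\theta-\beta,\qquad w(0)=0,\qquad w(+1)=-\beta.
\]
Consider a list $y=(y_s)$ of symbols in $\{0,\pm1\}$, where $y_s$ is attached to a pair $e_s$. For an integer $\ell\ge1$, let
\begin{equation}\label{eq:Phi}
\Phi_\ell(y)=\max_{\mathbf Y\succeq0,\ Y_{ii}=1}\Big\{\sum_s w(y_s)z_{e_s}-\rho_\ell\sum_e z_e\Big\},\qquad z_{\{i,j\}}=\frac{1-Y_{ij}}2.
\end{equation}
Here $\rho_\ell=\frac{C_\theta}{n}\big(\sqrt{n\ell p\log(n\ell)}+\log(n\ell)\big)$, with the constant $C_\theta$ of Lemma~\ref{lem:moment}. We have $z_e\in[0,1]$, and the values of $w$ lie in an interval of length $\theta$. So changing one symbol changes $\Phi_\ell$ by at most $\theta$.

Set
\[
H=\lceil2\gamma\rceil,\qquad M=\lceil b/p\rceil,\qquad B=\log(3HM).
\]
A \emph{window} $W$ is an interval of at most $M$ times in $\{1,\dots,H\}$, and $t(W)$ is its last time. There are at most $HM$ windows. Let $y^W_e$ be the first nonzero value of $X_{t,e}$ for $t\in W$, or $0$ if there is none. The pair $e$ is \emph{active} in $W$ if $y_e^W\ne0$. For data from $W$ we always take $\ell=|W|$ and drop the subscript of $\Phi$.

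We also measure excess density. With $\deg_W(i)$ the number of active pairs at node $i$, let
\[
R_W=\tfrac12\sum_i\big(\deg_W(i)-4n|W|p-2\log n\big)_+ .
\]
Changing the history of one pair changes $R_W$ by at most $1$.

\subsection{Detection Procedures}

Each rule computes intensities $\lambda_t\ge0$ from the data up to time $t$ and sets $\Lambda_t=\sum_{s\le t}\lambda_s$. Its only randomness is one uniform variable $\xi\in(0,1)$. Fix $\kappa\in(0,1)$ and $c\in(0,1/3]$.

\paragraph{Privacy Mechanism (1): Random Threshold}
Let
\[
\lambda_t=c\sum_{t(W)=t}e^{\Phi(y^W)-B},\qquad T_1=\min\big\{H,\ \inf\{t:(1+\Lambda_t)^\kappa\ge1/\xi\}\big\}.
\]
One pair can raise the current intensity and lower all earlier ones. For this reason $T_1$ pays for the sensitivity $\theta$ twice.

\paragraph{Privacy Mechanism (2): Masking and Normalization}
To pay only once, we divide by an upper bound on the accumulated evidence that barely depends on any single pair. Fix an integer $r\ge4/\kappa$.

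Two windows are in the same \emph{lane} if they have the same length $\ell$ and their last times agree modulo $\ell$. There are at most $M^2$ lanes. The windows of a lane are disjoint and ordered in time. For a set $F$ of earlier windows in the lane of $W$, let $y^{W|F}$ be $y^W$ with every pair that is active in some window of $F$ set to $0$. Define
\begin{align*}
V_W&=\min_{|F|<r}\Phi(y^{W|F}),\\
Z_t(\mathcal L)&=\sum_{\substack{W_1<\dots<W_r\text{ in lane }\mathcal L\\ t(W_r)\le t}}\ \prod_{j=1}^r\exp\big(\Phi(y^{W_j|\{W_1,\dots,W_{j-1}\}})-B\big),\\
U_t&=1+r\sum_{\mathcal L}\big(1+Z_t(\mathcal L)^{1/r}\big),\qquad \bar U=1+2rM^2.
\end{align*}
A pair is nonzero in at most one factor of each product. Its influence on $\log U_t$ is therefore of order $1/r$.

The \emph{pure} version of the rule uses the gate $q_W=\min\{1,e^{V_W-B}\}$. The \emph{approximate} version uses $q_W=\mathbb I\{V_W\ge B\}$. In both versions,
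\begin{equation}\label{eq:lambda}
\lambda_t=c\Bigg[\sum_{t(W)=t}\frac{q_W\,e^{\kappa(V_W-B)_+}}{U_t^2}+\sum_{t(W)=t}e^{\kappa R_W-B}+\frac1H\Big(\frac{U_t}{\bar U}\Big)^{\kappa r}\Bigg],
\end{equation}
and
\begin{equation}\label{eq:T2}
T_2=\min\big\{H,\ \inf\{t:1+\Lambda_t\ge1/\xi\}\big\}.
\end{equation}
The first sum in \eqref{eq:lambda} detects the change. An unusual past could suppress it, by masking many pairs or by inflating $U_t$. In those cases the second or third term raises the alarm, which is what gives a worst-case delay bound.

\begin{remark}[Computation]
At step $t$, the rule $T_1$ solves at most $M$ semidefinite programs and $T_2$ solves $O(Mt^r)$. We analyze exact values of \eqref{eq:Phi}. A deterministic solver with a small additive error $\chi$ has sensitivity $\theta+2\chi$ and multiplies the exponential moment of $\Phi$ by at most $e^\chi$.
\end{remark}

\section{Theoretical Analysis}

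We give the achievability results first and the converse results afterwards. The proofs are in the appendices.

\subsection{Guarantees on Privacy, Average Run Length and Detection Delay}

The first lemma shows that $e^\Phi$ behaves like a single likelihood ratio before the change, although it maximizes over a relaxation of all labelings.

\begin{lemma}[Exponential Moments]\label{lem:moment}
There is a constant $C_\theta$ with the following property. Let $y_1,\dots,y_N$ be independent, with $N\le\ell n^2$, $\bP(y_s=-1)=u_s\zeta$ and $\bP(y_s=1)=u_s(1-\zeta)$. If $\sum_{s:e_s=e}u_s\le\ell p$ for every pair $e$, then $\bE e^{\Phi_\ell(y)}\le3$. Moreover, $\bE_\infty e^{R_W}\le3$ for every window $W$.
\end{lemma}

\begin{lemma}[Privacy]\label{lem:priv}
Let $\alpha=\kappa(2\theta+1)$. The rule $T_1$ is $(2+\kappa)\theta$-history DP. The pure version of $T_2$ is $(\theta+3\alpha+2c)$-history DP. The approximate version is $(3\alpha+2c,\,ce^\alpha)$-history DP.
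\end{lemma}

\begin{lemma}[Average Run Length]\label{lem:arl}
Each of these rules satisfies $\bP_\infty(T=H)\ge1/(1+3c)$. Hence $\bE_\infty T\ge\gamma$ and $\D(T)\le(1+3c)\WADD(T)$.
\end{lemma}

The three lemmas are non-asymptotic and are proved in Appendix~\ref{app:lemmas}. We will take $c\le1/n$, so a false alarm before time $2\gamma$ has vanishing probability. Our main result is the following.

\begin{theorem}[Optimal Detection Delay]\label{thm:main}
Assume \eqref{eq:R} and $\log\gamma=o(K)$. For every $\epsilon>0$,
\[
\D^*(\epsilon,0)=\frac{\log\gamma}{J(\epsilon)}(1+o(1)).
\]
If $0<\delta<1$ and $\log(1/\delta)=o(\log\gamma)$, in particular if $\delta=n^{-2}$, then
\[
\D^*(\epsilon,\delta)=\frac{\log\gamma}{I_0}(1+o(1)).
\]
For every fixed $\eta>0$, the rule $T_2$ attains these values within a factor $1+\eta+o(1)$, with parameters that do not depend on $\bm\sigma^\post$ or $k$.
\end{theorem}

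\begin{theorem}[Detection Delay in Polynomial Time]\label{thm:poly}
Assume \eqref{eq:R}. Fix $\theta$ and $\kappa$ with $(2+\kappa)\theta\le\epsilon$, and let $c=1/n$.
\begin{enumerate}
\item[(a)] If $\log\gamma=o(K)$, then $T_1$ is $\epsilon$-history DP, $\bE_\infty T_1\ge\gamma$, and $\D(T_1)\le(1+o(1))\log\gamma/J(\theta)$.
\item[(b)] Replace $y^W$ in $T_1$ by the list of all entries in $W$. The resulting rule is $\epsilon$-entry DP and satisfies the same run length and delay bounds, with no upper restriction on $\gamma$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:delay}.

\begin{remark}[Comparison with Earlier Guarantees]
For $\epsilon>4L$ we can take $\theta=2L$, so that $J(\theta)=I_0$. Part (b) then gives the delay of \cite[Theorem IV.6]{seif} for every $\gamma$ allowed by \eqref{eq:R}, with half the budget, pure privacy, polynomial time and no recovery condition. For smaller $\epsilon$, concavity shows that $T_1$ can be tuned to within a factor $2+\kappa$ of $\D^*(\epsilon,0)$. The rule $T_2$ removes this factor.
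\end{remark}

\subsection{Delay Lower Bounds}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Assume \eqref{eq:R}, and let $\bE_\infty T\ge\gamma$.
\begin{enumerate}
\item[(a)] We have $\CADD(T)\ge(1-o(1))\log\gamma/I_0$. If $T$ is $\epsilon$-entry DP, then $\CADD(T)\ge(1-o(1))\log\gamma/J(\epsilon)$.
\item[(b)] For every $c_0>0$ there is $c_1=c_1(c_0,\epsilon,\zeta)>0$ such that, if $\log\gamma\ge c_0K$ and $T$ is $\epsilon$-history DP, then $\CADD(T)\ge(1+c_1-o(1))\log\gamma/J(\epsilon)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) assumes only entry DP. So when $\log\gamma=o(K)$, protecting a whole history costs no more, to first order, than protecting one entry. Part (b) shows that the first formula of Theorem~\ref{thm:main} fails outside that range.

\subsection{Converse: How Long Can a History Be Protected?}

\begin{theorem}[Sharp Limit on the Run Length]\label{thm:cutoff}
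There is a constant $C_\zeta$ such that, for all $n,p,k,\epsilon$ and $\gamma$,
\[
\frac{\gamma e^{-\epsilon K/2}}6\ \le\ \D^*(\epsilon,0)\ \le\ C_\zeta\Big(\frac{\log(n\gamma)}p+\gamma e^{-\epsilon K/2}\log\gamma\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For fixed $\eta>0$ and $p\ge n^{-2}$, the optimal delay is therefore polynomial in $n$ when $\log\gamma\le(1-\eta)\epsilon K/2$, and exponential in $K$ when $\log\gamma\ge(1+\eta)\epsilon K/2$. By Theorem~\ref{thm:poly}(b), entry DP has no such limit.

\section{Conclusion and Discussion}

We have determined the first-order optimal delay for detecting a community change in the CBM when whole edge histories are private and $\log\gamma=o(K)$. Two questions remain open. First, the running time of $T_2$ is polynomial in the length of the stream, with an exponent that grows as $\eta\to0$. We do not know whether time ${\rm poly}(n,\log\gamma)$ per graph suffices for optimality when $\epsilon<4L$. Second, we have not found the exact delay when $\log\gamma/K$ tends to a constant in $(0,\epsilon/2)$.

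\appendices

\section{Proofs of the Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:moment}}

We use the matrix Freedman inequality \cite[Theorem 1.2]{tropp}. Suppose $\bm\Xi$ is a sum of symmetric $n\times n$ martingale differences, each with largest eigenvalue at most $R$, and the predictable quadratic variation has norm at most $v$. Then for $x\ge0$,
\begin{equation}\label{eq:freedman}
\bP(\lambda_{\max}(\bm\Xi)\ge x)\le n\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).
\end{equation}

Let $\mu=\prod_s\mu_s$ be the law of $y$, and let $\pi$ be the probability measure proportional to $e^\Phi\mu$. Let $\pi_s$ be the conditional law under $\pi$ of $y_s$ given $y_1,\dots,y_{s-1}$, and put $d_s=\KL(\pi_s\|\mu_s)$. By the chain rule,
\begin{equation}\label{eq:gibbs}
\log\bE_\mu e^\Phi=\bE_\pi\Phi-\KL(\pi\|\mu)=\bE_\pi\Phi-\bE_\pi\sum_sd_s .
\end{equation}

Let $v_s=\pi_s(y_s\ne0)$, and let $\bar w_s$ be the mean of $w$ under $\pi_s$. The choice of $\beta$ gives $\bE_{\mu_s}e^w=1$. The variational formula for KL divergence, with $d_s\ge0$, then gives $d_s\ge(\bar w_s)_+$.

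Call $s$ \emph{heavy} if $v_s>e^{\theta+1}u_s$, and \emph{light} otherwise. This depends only on $y_1,\dots,y_{s-1}$. For heavy $s$, data processing gives $d_s\ge v_s\log(v_s/u_s)-v_s\ge\theta v_s$.

Put $\Delta_s=(w(y_s)-\bar w_s)\mathbb I\{s\text{ light}\}$. For every $z\in[0,1]$,
\[
w(y_s)z\le\theta\,\mathbb I\{s\text{ heavy},\,y_s\neq0\}+(\bar w_s)_+\mathbb I\{s\text{ light}\}+\Delta_sz .
\]
The first two terms together have conditional mean at most $d_s$. So \eqref{eq:gibbs} yields
\[
\log\bE_\mu e^\Phi\le\bE_\pi\Psi,\qquad\Psi=\max_{\mathbf Y}\Big\{\sum_s\Delta_sz_{e_s}-\rho_\ell\sum_ez_e\Big\}.
\]

Let $\mathbf L_e$ be the Laplacian of the single edge $e$. Then $z_e={\rm tr}(\mathbf L_e\mathbf Y)/4$, $\mathbf L_e^2=2\mathbf L_e$, and $\sum_e\mathbf L_e=n\bm\Pi$, where $\bm\Pi$ is the projection orthogonal to the all-ones vector. The matrix $\bm\Xi=\sum_s\Delta_s\mathbf L_{e_s}$ annihilates that vector. If $\lambda_{\max}(\bm\Xi)\le n\rho_\ell$, then $\bm\Xi\preceq n\rho_\ell\bm\Pi$ and $\Psi\le0$. In all cases $\Psi\le\theta\ell n^2$, because $|\Delta_s|\le\theta$.

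Under $\pi$, the $\Delta_s$ are martingale differences with conditional variance at most $\theta^2e^{\theta+1}u_s$. Hence \eqref{eq:freedman} applies with $R=2\theta$ and $v=2\theta^2e^{\theta+1}n\ell p$. For $C_\theta$ large enough, it gives $\pi(\lambda_{\max}(\bm\Xi)\ge n\rho_\ell)\le1/(\theta\ell n^2)$. Thus $\bE_\pi\Psi\le1$, which proves the first claim.

For the second claim, let $\ell=|W|$, and let $N_{S'}$ count the active pairs that meet a node set $S'$. Then
\[
R_W\le\max_{S'}\{N_{S'}-|S'|(2n\ell p+\log n)\},\qquad \bE_\infty e^{N_{S'}}\le e^{2|S'|n\ell p}.
\]
Summing over $S'$ gives $\bE_\infty e^{R_W}\le(1+1/n)^n\le3$. \qed

\subsection{Proof of Lemma~\ref{lem:priv}}

Fix neighbors $x,x'$ that differ at the pair $e$. Primes denote quantities computed on $x'$.

\emph{The rule $T_1$.} For $t<H$ we have $\bP(T_1>t\mid x)=(1+\Lambda_t)^{-\kappa}$, so
\[
\bP(T_1=t\mid x)=\kappa\lambda_t\int_0^1(1+\Lambda_{t-1}+s\lambda_t)^{-1-\kappa}\,ds .
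\]
Each intensity changes by a factor of at most $e^\theta$. This probability therefore changes by a factor of at most $e^{(2+\kappa)\theta}$, and so does $\bP(T_1=H\mid x)=(1+\Lambda_{H-1})^{-\kappa}$.

\emph{The rule $T_2$, Step 1: sensitivities.} A masked vector $y^{W|F}$ can change only in coordinate $e$, so $|V_W-V'_W|\le\theta$.

Consider one product in $Z_t(\mathcal L)$. On each stream, coordinate $e$ is nonzero in at most one of its $r$ masked vectors, namely that of the first window in which $e$ is active. So at most two of the vectors differ between $x$ and $x'$, and the product changes by a factor of at most $e^{2\theta}$. Consequently
\begin{equation}\label{eq:Usens}
|\log U_t-\log U_t'|\le2\theta/r\le\kappa\theta/2 .
\end{equation}

\emph{Step 2: normalization.} We claim that on every stream
\begin{equation}\label{eq:norm}
\sum_W\frac{q_W}{U_{t(W)}^2}\le1 .
\end{equation}
Let $\bar q$ be the sum of $q_W$ over the windows of a lane $\mathcal L$ that end by time $t$. The $j$th factor of a product in $Z_t(\mathcal L)$ is at least $e^{V_{W_j}-B}\ge q_{W_j}$. Since $q_W\in[0,1]$, summing over one index at a time gives
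\[
r!\,Z_t(\mathcal L)\ge\sum_{W_1,\dots,W_r\text{ distinct}}\ \prod_jq_{W_j}\ge(\bar q-r)_+^r .
\]
Thus $\bar q\le r(1+Z_t(\mathcal L)^{1/r})$. Adding over lanes gives $U_t\ge1+\sum_{t(W)\le t}q_W$. Ordering the windows by their last times now bounds the left side of \eqref{eq:norm} by $\int_0^\infty(1+u)^{-2}du=1$.

\emph{Step 3: comparison.} Call $W$ \emph{low} if $\min\{V_W,V_W'\}<B$. Let $s_t$ be the contribution of low windows to $\lambda_t$ through the first sum of \eqref{eq:lambda}, on the stream $x$. A low window has $V_W<B+\theta$, so \eqref{eq:norm} gives $\sum_ts_t\le ce^\alpha$.

A window that is not low has $q_W=q_W'=1$. By Step 1, its term in the first sum changes by a factor of at most $e^{2\kappa\theta}$. The second and third terms of \eqref{eq:lambda} change by factors of at most $e^\kappa$ and $e^{2\kappa\theta}$. Therefore
\begin{equation}\label{eq:compare}
\lambda_t\le e^\alpha\lambda_t'+s_t,\qquad 1+\Lambda_t\le e^{\alpha+c}(1+\Lambda'_t).
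\end{equation}
By symmetry, the second inequality also holds with the streams exchanged.

The law of $T_2$ is
\begin{equation}\label{eq:law}
\bP(T_2=t\mid x)=\frac{\lambda_t}{(1+\Lambda_{t-1})(1+\Lambda_t)}\quad(t<H),\qquad\bP(T_2=H\mid x)=\frac1{1+\Lambda_{H-1}} .
\end{equation}
So \eqref{eq:compare} gives $\bP(T_2=t\mid x)\le e^{3\alpha+2c}\,\bP(T_2=t\mid x')+s_t$. Summing over $t\in\mathcal O$ proves the approximate guarantee.

For the pure gate, $\log q_W+\kappa(V_W-B)_+$ is a $1$-Lipschitz function of $V_W$. With \eqref{eq:Usens}, this gives $\lambda_t\le e^{\theta+\alpha}\lambda_t'$. Using this in the numerator of \eqref{eq:law}, and \eqref{eq:compare} in the denominator, proves the pure guarantee. \qed

\subsection{Proof of Lemma~\ref{lem:arl}}

Work under $\bP_\infty$. Conditionally on the data before $W$, each $y^{W|F}$ satisfies the hypotheses of Lemma~\ref{lem:moment}, with $u_e\in\{0,\,1-(1-p)^{|W|}\}$. Conditioning successively gives $\bE_\infty Z_t(\mathcal L)\le(3He^{-B})^r\le1$. Minkowski's inequality then gives $(\bE_\infty U_t^r)^{1/r}\le\bar U$, and hence $\bE_\infty(U_t/\bar U)^{\kappa r}\le1$.

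We also have $q_We^{\kappa(V_W-B)_+}\le e^{V_W-B}\le e^{\Phi(y^W)-B}$ and $e^{\kappa R_W}\le e^{R_W}$. Since $3HMe^{-B}=1$, each of the three terms in \eqref{eq:lambda} contributes at most $c$ to $\bE_\infty\Lambda_H$. For $T_1$, the same calculation gives $\bE_\infty\Lambda_H\le c$.

Jensen's inequality now yields $\bP_\infty(T=H)\ge1/(1+3c)\ge1/2$, so $\bE_\infty T\ge\gamma$. Finally, $\bP_\nu(T\ge\nu)\ge\bP_\infty(T=H)$ for $\nu\le H$, which gives $\CADD\le(1+3c)\WADD$. \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:poly}}\label{app:delay}

Assume \eqref{eq:R} and $b=o(K)$. Fix $\theta,\kappa$ and $\eta\in(0,1)$, and suppose that $c\to0$ and $\log(1/c)=o(b)$. Define
\[
m=\Big\lceil\frac{(1+3\eta)b}{J(\theta)}\Big\rceil,\qquad m'=\Big\lceil\frac{C_0\,b}{J(\theta)}\Big\rceil,
\]
where the constant $C_0\ge6/\kappa+4$ is chosen below.

By \eqref{eq:R}, $b/J(\theta)\to\infty$. Also $k\log(nM)=o(b)$, since $\log M=O(\log n+\log b)$ and $k\log b\le\max\{2k\log n,\sqrt b\log b\}$. In particular $B=(1+o(1))b$. For $\ell\in\{m,m'\}$ and large $n$ we have $\ell\le M$. Using $kn/2\le K\le kn$, we also have
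\begin{equation}\label{eq:scales}
kn\ell p=O(b),\qquad K\rho_\ell=o(b),\qquad\ell p=O(b/K)=o(1).
\end{equation}

Fix $\nu\le H$ and an arbitrary realization of the data before $\nu$. All probabilities below are conditional on it, and all estimates are uniform in it and in $\nu$. We will show that
\begin{equation}\label{eq:goal}
\bP_\nu(T\ge\nu+m)=o(1),\qquad\bP_\nu(T\ge\nu+m')\le e^{-2b+o(b)} .
\end{equation}
Since $T\le H$, these bounds give $\WADD(T)\le m+o(m')+He^{-2b+o(b)}$. Lemma~\ref{lem:arl} then gives
\begin{equation}\label{eq:delay}
\D(T)\le(1+3\eta+o(1))\,b/J(\theta).
\end{equation}
For $\ell\in\{m,m'\}$, let $W=\{\nu,\dots,\nu+\ell-1\}$. We may assume $t(W)<H$, since otherwise the corresponding probability in \eqref{eq:goal} is zero.

\subsection{The Signal in One Window}

Let $G=\sum_{e\in\cC}w(y^W_e)$. Its terms are independent and bounded by $\theta$ in absolute value. An active pair in $\cC$ has mean weight $(1-\zeta)\theta-\beta=g(\theta)$. Hence
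\[
\bE_\nu G=K\big(1-(1-p)^\ell\big)g(\theta)=(1-o(1))\ell J(\theta),\qquad{\rm Var}(G)\le\theta^2K\ell p .
\]
For $\ell=m'$, Bernstein's inequality bounds $\bP_\nu(G<C_0b/2)$ by $e^{-c'C_0b}$, where $c'>0$ depends only on $\theta$ and $\zeta$. Choose $C_0\ge2/c'$. Using Chebyshev's inequality for $\ell=m$, we obtain
\begin{equation}\label{eq:G}
\bP_\nu\big(G<(1+2\eta)b\big)=o(1)\quad(\ell=m),\qquad\bP_\nu\big(G<(3/\kappa+2)b\big)\le e^{-2b}\quad(\ell=m').
\end{equation}
The matrix with entries $Y_{ij}=\sigma_i^\pre\sigma_i^\post\sigma_j^\pre\sigma_j^\post$ is feasible in \eqref{eq:Phi} and has $z_e=\mathbb I\{e\in\cC\}$. Therefore $\Phi(y^W)\ge G-K\rho_\ell=G-o(b)$.

\subsection{Proof of Theorem~\ref{thm:poly}}

Privacy and run length follow from Lemmas~\ref{lem:priv} and~\ref{lem:arl}. Outside the events in \eqref{eq:G}, $\Phi(y^W)-B$ is at least $\eta b$ for $\ell=m$, and at least $3b/\kappa$ for $\ell=m'$. Given the data, $T_1>t(W)$ has probability at most $c^{-\kappa}e^{-\kappa(\Phi(y^W)-B)}$. This proves \eqref{eq:goal}. The rule does not depend on $\eta$, so \eqref{eq:delay} proves part (a).

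For part (b), Lemma~\ref{lem:moment} applies to the list of all entries, with $u_s=p$. One entry changes each $\Phi$ by at most $\theta$. The privacy and run length proofs for $T_1$ therefore apply unchanged to single-entry neighbors. Now $G=\sum_{t\in W,\,e\in\cC}w(X_{t,e})$ has mean exactly $\ell J(\theta)$ and obeys the same variance bound. The estimate of this mean was the only use of $b=o(K)$ in part (a). \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The lower bounds follow from Theorem~\ref{thm:lower}(a). For the upper bounds, take $r=\lceil12/(\kappa^2\eta)\rceil$, so that $\log\bar U=o(b)$. We prove \eqref{eq:goal} for both versions of $T_2$.

\emph{Case 1: some window $W'$ ending before $\nu$ has $R_{W'}\ge3b/\kappa$.} The second term of \eqref{eq:lambda} gives $\Lambda_{\nu-1}\ge ce^{3b-B}=e^{2b-o(b)}$. This implies \eqref{eq:goal}.

\emph{Case 2: there is no such window.} Every earlier window $W'$ in the lane of $W$ ends before $\nu$. By \eqref{eq:scales}, its number of active pairs in $\cC$ is at most
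\[
\sum_{i\in S}\deg_{W'}(i)\le2R_{W'}+k(4n\ell p+2\log n)=O(b).
\]
For a set $F$ of fewer than $r$ such windows, let $N_F$ count the pairs of $\cC$ that are active both in $W$ and in some window of $F$. Given the past, $N_F$ is binomial with mean at most $O(b)\,\ell p=o(b)$. With $x=\eta b/(2\theta)$, the Chernoff bound gives
\[
\bP_\nu(N_F\ge x)\le(3\,\bE_\nu N_F/x)^x=e^{-\omega(b)} .
\]
There are at most $(H+1)^r=e^{O(b)}$ sets $F$. So with probability $1-e^{-\omega(b)}$, we have $N_F<x$ for all of them. On that event, the feasible matrix used above gives
\[
V_W\ge G-\theta\max_FN_F-K\rho_\ell\ge G-\eta b/2-o(b).
\]
Combine this with \eqref{eq:G}. For $\ell=m$, we get $V_W-B\ge\eta b$ with probability $1-o(1)$. For $\ell=m'$, we get $V_W-B\ge3b/\kappa$ with probability at least $1-2e^{-2b}$. On these events $q_W=1$ for either gate.

Let $t=t(W)$. If $U_t\ge\bar Ue^{3b/(\kappa r)}$, the third term of \eqref{eq:lambda} gives $\lambda_t\ge ce^{3b}/H=e^{2b-o(b)}$. Otherwise the first term gives
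\[
\lambda_t\ge c\,\bar U^{-2}\exp\Big(\kappa(V_W-B)-\frac{6b}{\kappa r}\Big)\ge\exp\Big(\kappa(V_W-B)-\frac{\kappa\eta b}2-o(b)\Big).
\]
In either case, $\lambda_t\ge e^{\kappa\eta b/2-o(b)}$ for $\ell=m$, and $\lambda_t\ge e^{2b-o(b)}$ for $\ell=m'$. Given the data, $T_2>t$ has probability at most $1/\lambda_t$. This proves \eqref{eq:goal}, and hence \eqref{eq:delay}.

\emph{Choice of parameters.} For $\delta=0$, use the pure version with $\theta<\min\{\epsilon,2L\}$, with $\kappa$ so small that $3\alpha<\epsilon-\theta$, and with $c=1/n$. For $\delta>0$, use the approximate version with $\theta=2L$, with $\kappa$ so small that $\alpha\le\min\{1,\epsilon/4\}$, and with $c=\delta/n$. For large $n$, Lemmas~\ref{lem:priv} and~\ref{lem:arl} give the required privacy and run length.

In \eqref{eq:delay}, $\eta$ can be arbitrarily small. In the pure case $\theta$ can also be arbitrarily close to $\min\{\epsilon,2L\}$. Continuity of $g$ completes the proof. \qed

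\section{Proofs of the Converse Results}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $m$ be a positive integer with $\log m=o(b)$, so that $m<\gamma$ for large $n$. Every choice of $m$ below has this property by \eqref{eq:R}. There is a $\nu$ with $\bP_\infty(T\ge\nu)>0$ and
\[
\bP_\infty(T<\nu+m\mid T\ge\nu)\le m/\gamma .
\]
Otherwise $\bP_\infty(T>jm)<(1-m/\gamma)^j$ for all $j\ge1$, which would give $\bE_\infty T<\gamma$.

Let $x=(x_e)_{e\in\cC}$, where the \emph{row} $x_e$ lists $X_{t,e}$ for $\nu\le t<\nu+m$. The rows are i.i.d., with law $P$ under $\bP_\infty$ and law $Q$ under $\bP_\nu$. The seed and all other data before time $\nu+m$ are independent of $x$ and have the same law under both measures. So the function
\[
\phi(x)=\bP(T<\nu+m\mid T\ge\nu,\ x)
\]
is the same under both, and $\bE_P\phi\le m/\gamma$.

The event $\{T\ge\nu\}$ does not depend on $x$. Privacy therefore implies $\phi(x)\le\exp(\epsilon\sum_e{\rm dist}(x_e,x'_e))\,\phi(x')$. Under entry DP, ${\rm dist}$ counts differing entries. Under history DP, it is $\mathbb I\{x_e\ne x_e'\}$.

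Couple $x_e\sim Q$ with $x'_e\sim\tilde Q$, independently over $e$, and define
\[
C_e=\epsilon\,{\rm dist}(x_e,x_e')+\log\frac{\tilde Q(x_e')}{P(x_e')} .
\]
On the event $\sum_eC_e\le u$ we have $\phi(x)\le e^u\phi(x')\prod_eP(x_e')/\tilde Q(x_e')$. Hence
\[
\bE_Q\phi\le\bP\Big(\sum_eC_e>u\Big)+e^um/\gamma .
\]
Take $u=(1-\eta/2)b$ for a fixed $\eta>0$. Chebyshev's inequality then gives the implication
\begin{equation}\label{eq:criterion}
\bE\sum_eC_e\le(1-\eta)b\ \text{ and }\ {\rm Var}\Big(\sum_eC_e\Big)=O(b)\quad\Longrightarrow\quad\CADD(T)\ge(1-o(1))m .
\end{equation}

\emph{Part (a).} Take $\theta=\min\{\epsilon,2L\}$, or $\theta=2L$ for the bound without privacy. Let $\zeta_\theta=\zeta e^{\theta-\beta}\le1-\zeta$. Obtain $x'$ from $x$ by flipping each $-1$ to $+1$ independently with probability $1-\zeta_\theta/(1-\zeta)$. The resulting row law $Q'$ satisfies
\[
\log\frac{Q'(x_e')}{P(x_e')}=\Gamma(x_e'),\qquad\text{where }\Gamma(x_e')=\sum_tw(x'_{t,e}).
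\]
If $\theta=2L$, there are no flips and privacy is not used. Otherwise each flip lowers $\Gamma$ by $\theta=\epsilon$. In both cases $C_e=\Gamma(x_e)$. The sum of the $C_e$ has mean $mJ(\theta)$ and variance at most $\theta^2Kmp$. Apply \eqref{eq:criterion} with $m=\lfloor(1-\eta)b/J(\theta)\rfloor$, and let $\eta\to0$.

\emph{Part (b).} If $b\ge2\epsilon K$, take $\tilde Q=P$ and $m=\lfloor2b/J(\epsilon)\rfloor$. Then $0\le C_e\le\epsilon$, and \eqref{eq:criterion} applies with $\eta=1/2$.

Now suppose $c_0K\le b<2\epsilon K$. Keep $\theta=\min\{\epsilon,2L\}$, and take $m=\lfloor(1+c_1)b/J(\epsilon)\rfloor$ with $c_1\in(0,1/2]$. Then $m\to\infty$, and $mp$ stays in a compact subset of $(0,\infty)$ that does not depend on $c_1$.

A row with exactly $\lceil(\epsilon+2)/(\theta-\beta)\rceil$ entries equal to $-1$, and all others $0$, has $\Gamma\ge\epsilon+2$. Such rows have total $Q'$-probability bounded away from zero. So for large $n$,
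\[
\tau:=Q'(\Gamma\ge\epsilon+2)\ge\tau_0(c_0,\epsilon,\zeta)>0 .
\]
Modify the coupling of part (a) by replacing $x_e'$ with a fresh sample from $P$ whenever $\Gamma(x_e')\ge\epsilon+2$. The new law satisfies $\tilde Q/P=e^\Gamma\mathbb I\{\Gamma<\epsilon+2\}+\tau$. Thus the $C_e$ are bounded, and their sum has variance $O(K)=O(b)$. By convexity of KL divergence,
\[
\KL(\tilde Q\|P)\le\bE_{Q'}[\Gamma;\,\Gamma<\epsilon+2]+(1-\tau)\log\frac1{1-\tau}\le\KL(Q'\|P)-(\epsilon+1)\tau .
\]
The probability that a row changes is at most the expected number of flips plus $\tau$. Comparing with part (a) gives $\bE C_e\le mp\,g(\theta)-\tau$. Therefore
\[
\bE\sum_eC_e\le mJ(\epsilon)-\tau_0K\le\Big(1+c_1-\frac{\tau_0}{2\epsilon}\Big)b .
\]
Choose $c_1=\min\{1/2,\,\tau_0/(4\epsilon)\}$ and apply \eqref{eq:criterion} with $\eta=c_1$. \qed

\subsection{Proof of Theorem~\ref{thm:cutoff}}

\emph{Lower bound.} Let $d=\CADD(T)\in[1,\infty)$ and $m=\lceil2d\rceil\le3d$. If $m>\gamma/2$, then $d>\gamma/6$ and we are done. So assume $m\le\gamma/2$.

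For $\nu=jm+1$, Markov's inequality gives
\[
\bP_\nu\big(jm<T\le(j+1)m\big)\ge\tfrac12\bP_\infty(T>jm).
\]
The streams under $\bP_1$ and $\bP_\nu$ can be coupled to differ only in the histories of the $K$ pairs in $\cC$. By group privacy, the same event has $\bP_1$-probability at least $\frac12e^{-\epsilon K}\bP_\infty(T>jm)$. Hence
\[
d\ge\bE_1T\ge\frac{e^{-\epsilon K}}2\sum_{j\ge0}jm\,\bP_\infty(T>jm)\ge\frac{e^{-\epsilon K}}{4m}\,\bE_\infty[T(T-m)]\ge\frac{e^{-\epsilon K}\gamma^2}{8m}.
\]
The last step uses Jensen's inequality and $\bE_\infty T\ge\gamma\ge2m$. Since $m\le3d$, we conclude that $d^2\ge\gamma^2e^{-\epsilon K}/24$.

\emph{Upper bound.} Split time into consecutive blocks of length
\[
h=\Big\lceil\frac{\log(n^3H)}{p(\sqrt{1-\zeta}-\sqrt\zeta)^2}\Big\rceil .
\]
At the end of each block, permanently flag every pair whose entries $X_{t,e}$ in that block have sum at most $0$. Let $N_t$ be the number of pairs flagged by time $t$. Use the rule \eqref{eq:T2} with $\lambda_t=e^{\epsilon N_t/2}/(3H)$.

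Changing one history only moves the time at which that pair is first flagged. After exchanging the two streams if necessary, every $\lambda_t$ is multiplied by a factor in $[1,e^{\epsilon/2}]$. Each probability in \eqref{eq:law} is then multiplied by a factor in $[e^{-\epsilon},e^{\epsilon/2}]$. So the rule is $\epsilon$-history DP.

We have $\bE_\infty e^{-LX_{t,e}/2}=1-p(\sqrt{1-\zeta}-\sqrt\zeta)^2$. So a pre-change block flags a given pair with probability at most $1/(n^3H)$. By symmetry, a post-change block fails to flag a given pair of $\cC$ with at most the same probability.

Under $\bP_\infty$, no pair is flagged by time $H$ with probability at least $2/3$. On that event $\Lambda_H=1/3$. Hence $\bP_\infty(T=H)\ge1/2$, which gives $\bE_\infty T\ge\gamma$ and $\D\le2\,\WADD$.

After a change, a complete post-change block ends within $2h$ steps. Whatever the past, all of $\cC$ is then flagged with probability at least $1-1/H$. On that event, the rule survives $s$ further steps with probability at most $3He^{-\epsilon K/2}/s$. Summing over $s\le H$ gives
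\[
\WADD\le2h+2+3He^{-\epsilon K/2}(1+\log H),
\]
which proves the upper bound. \qed

\end{document}
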